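# A Short Proof of Threshold Optimality for Version Age of Information in Multi-Hop Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source with a limited transmission budget must decide when an update is worth sending. Delfani and Pappas solved this problem for the average Version Age of Information (VAoI) in a slotted line network with Bernoulli version generation, independent erasure links, ideal acknowledgments, and relays that always forward. They showed that, under a constraint on the expected long-run rate of the source, a mixture of two explicit threshold policies is optimal. We give a short, self-contained proof of their theorem. An idle source is viewed as offering the first relay the version that the relay already holds. The average VAoI at each node is then the average lag of this offer plus a constant. One telescoping inequality bounds how often that lag can be small, and the threshold mixture meets the bound with equality. The proof needs no dynamic programming, duality theorem, state truncation, or stationary distribution. In the same model, it also shows that this mixture minimizes every long-run VAoI tail probability at every node.

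## I. Introduction

Monitoring devices often cannot afford to report everything they observe, so their transmissions must be scheduled according to their value to the receiver. The Age of Information (AoI) [3] measures this value through the time since the receiver's data were generated. The Version Age of Information (VAoI) [4] counts the source changes that the receiver has missed, and therefore does not grow while the source is unchanged.

Delfani and Pappas [1] studied VAoI in a line network whose source is subject to an average rate constraint. Their main result, [1, Theorem 2], identifies an optimal source policy as a mixture of two consecutive thresholds and gives the thresholds and the mixing probability in closed form.

Their proof [1, Appendices A–G] has four stages:

1. A random-delay representation reduces the network to its first link.
2. That link is modeled as a constrained Markov decision process (CMDP) with a truncated state space. Lagrangian duality [5], the Bellman equation, and induction on value iteration give the threshold structure.
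3. The stationary distribution under each threshold is computed and summed.
4. The optimality of the mixture is obtained from CMDP theory [6].

In this work, we replace these stages by two elementary lemmas about one variable, the *offered lag*. It equals zero when the source transmits and equals the VAoI of the first relay when the source is idle.

### A. Main Contributions

For the model of [1], restated in Section II, the contributions are the following:

- We prove the optimal threshold theorem, including its multi-hop part, from the one-slot dynamics alone. Optimality holds among all feasible causal policies, which may be randomized and history-dependent, with no cap on the VAoI.
- We obtain the rate of a threshold policy, the lower bound for all policies, and the tightness of that bound from a single inequality.
- We show that the same policy minimizes all long-run VAoI tail probabilities. This extension is not needed for the main proof.

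The relay update rates, which [1] analyzes as a separate problem, are not considered here.

### B. Related Works

The closest works are [1] and its conference version [2], which follows the same route. We know of no other proof of their theorem. For single-hop AoI, which corresponds to a new version in every slot, Ceran, Gündüz, and György [7] had earlier derived the optimal randomized threshold policy using countable-state CMDP theory. More general AoI costs have been treated through linear programs over occupation measures, which cover violation rates [8], and through partial conservation laws in a model with a charge per transmission [9].

Lower bounds on AoI that avoid dynamic programming appear in [10], through moments of inter-delivery times, and in [11], for systems without feedback. Our argument does not divide time into delivery cycles.

Several ingredients below are borrowed. Averaging the drift of a test function to constrain all policies at once is a standard technique in queueing control [12], [13]. Additive per-hop contributions are known for AoI in line networks [14] and for VAoI on the relay links [1, Theorems 1 and 3]. Appendix E uses the last-success argument of [1, Proposition 1]. What we add is the offered lag, which extends this additivity to the *controlled* link under any causal policy, and the sharp bound on its distribution in Lemma 2.

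## II. System Model and Formulation

The network has a source (node $0$), relays $1,\dots,N$, and a destination (node $N+1$). Time is slotted. At the start of slot $t\ge0$, node $i$ holds version $V_i(t)$, and its VAoI is
$$\Delta_i(t)=V_0(t)-V_i(t).$$
The initial versions are arbitrary fixed integers with $V_0(0)\ge\dots\ge V_{N+1}(0)$. The parameters $p_g,p_0,\dots,p_N,\psi$ lie in $(0,1]$, and $\bar p=1-p$.

*1) Communication Links:* Link $i$ joins node $i$ to node $i+1$. In every slot, whether or not it is used, it has a state $h_i(t)\sim\mathrm{Bernoulli}(p_i)$. If node $i$ transmits and $h_i(t)=1$, then $V_{i+1}(t+1)=V_i(t)$. Otherwise node $i+1$ keeps its version. Acknowledgments from node $1$ are immediate and reliable, so the source knows $\Delta_1(t)$.

*2) Version Generation:* The source evolves as $V_0(t+1)=V_0(t)+w(t)$, where $w(t)\sim\mathrm{Bernoulli}(p_g)$.

*3) Temporal Order of Events:* Decisions come first in each slot. Let $\mathcal F_t$ be the entire history up to and including the decision in slot $t$, together with the random choices made so far by the policy. The variables $w(t),h_0(t),\dots,h_N(t)$ are independent of one another and of $\mathcal F_t$.

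### A. Update Policies

Write $a(t)=1$ if the source transmits in slot $t$, and $a(t)=0$ otherwise. A *policy* is any rule, possibly randomized, that chooses $a(t)$ from the past of the whole network. The *threshold policy* with integer threshold $k\ge0$ is
$$a(t)=\mathbf 1\{\Delta_1(t)\ge k\}.$$
A *mixture* draws one threshold at time $0$ and keeps it. Its rate and average VAoI are thus convex combinations of those of its components, as in [1].

The relays transmit in every slot. Suppressing the transmission of a version that the next node already holds changes no VAoI, so all results also apply to the VAoI-aware forwarding of [1].

### B. Metrics: Update Rate and VAoI

For a process $Z$ and a sequence of events $E$, define
$$\langle Z\rangle_T=\frac1T\sum_{t=0}^{T-1}\mathbb E[Z(t)],\qquad \langle E\rangle_T=\frac1T\sum_{t=0}^{T-1}\mathbb P(E(t)).$$
The update rate is $\lim_T\langle a\rangle_T$, and the average VAoI at node $n$ is $\bar\Delta_n=\lim_T\langle\Delta_n\rangle_T$, when these limits exist. All finite-horizon expectations below are finite because $0\le\Delta_n(t)\le\Delta_n(0)+t$.

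### C. Problem Formulation

A policy is *feasible* if $\limsup_T\langle a\rangle_T\le\psi$. The VAoI optimization problem of [1] is
$$\mathcal P_1:\qquad\text{minimize }\bar\Delta_{N+1}\text{ over all feasible policies.}$$
We do not assume that the averages of a competing policy converge. Our lower bound applies to their limit inferior.

## III. VAoI Optimization

### A. The Offered Lag

For node $1$, an idle source has the same effect as a source that resends version $V_1(t)$. Accordingly, define the lag offered on each link by
$$U_0(t)=(1-a(t))\,\Delta_1(t),\qquad U_i(t)=\Delta_i(t)\quad(1\le i\le N).$$
Every link $i=0,\dots,N$ then obeys the same recursion:
$$\Delta_{i+1}(t+1)=h_i(t)\,U_i(t)+(1-h_i(t))\,\Delta_{i+1}(t)+w(t).\tag{1}$$
For $i=0$, the right side is $w(t)$ after a successful transmission and $\Delta_1(t)+w(t)$ otherwise, as required.

**Lemma 1.** *Under any policy and for each $i=0,\dots,N$,*
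$$\liminf_T\,\langle\Delta_{i+1}\rangle_T=\liminf_T\,\langle U_i\rangle_T+\frac{p_g}{p_i}.$$
*If either of the two averages has a finite limit, so does the other.*

*Proof.* See Appendix A. ∎

Applying the lemma to links $0,\dots,n-1$ gives
$$\liminf_T\,\langle\Delta_n\rangle_T=\liminf_T\,\langle U_0\rangle_T+p_g\sum_{i=0}^{n-1}\frac1{p_i}.\tag{2}$$
It therefore remains to minimize the average of $U_0$.

### B. Analysis of the Offered Lag and the Update Rate

Let $f(0)=1$ and
$$f(k)=\frac{p_g}{p_g+p_0(k-p_g)},\qquad k\ge1.\tag{3}$$
This is the function $f$ of [1], since the denominator equals $(k-1)p_0+1-\bar p_g\bar p_0$.

**Lemma 2.** *Under any policy and for each fixed integer $k\ge1$,*
$$\langle U_0<k\rangle_T\le\frac{\langle a\rangle_T}{f(k)}+O(1/T).\tag{4}$$
*Equality holds, up to $O(1/T)$, if the policy never transmits while $\Delta_1<k$.*

*Proof.* See Appendix B. ∎

The bound has a counting interpretation. An attempt provides one slot with $U_0<k$, namely its own. With probability $p_0$ it succeeds, and the source can then idle for an average of $(k-p_g)/p_g$ slots before $\Delta_1$ reaches $k$. Each attempt thus provides at most $1+p_0(k-p_g)/p_g=1/f(k)$ such slots on average.

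### C. The Optimal Policy

Define
$$K=\left\lceil\frac{p_g}{p_0}\left(\frac1\psi-1+p_0\right)\right\rceil,\qquad \kappa=\frac{f(K-1)-\psi}{f(K-1)-f(K)}.\tag{5}$$
The threshold $K$ is denoted by $\Delta^*_{\mathcal T}$ in [1]. By (3), it is the least integer $k\ge1$ with $f(k)\le\psi$. Hence $f(K)\le\psi\le f(K-1)$ and $\kappa\in[0,1]$. The denominator of $\kappa$ vanishes only when $p_g=\psi=1$, in which case we set $\kappa=1$.

**Theorem 1** (Delfani and Pappas [1]). *Let $\phi^*$ be the mixture that uses threshold $K$ with probability $\kappa$ and threshold $K-1$ with probability $1-\kappa$. Then $\phi^*$ solves $\mathcal P_1$. Its update rate is $\psi$, and its average VAoI at node $n=1,\dots,N+1$ is*
$$\bar\Delta_n^*=u^*+p_g\sum_{i=0}^{n-1}\frac1{p_i},\qquad\text{where}\quad u^*=\sum_{k=1}^{K-1}\left(1-\frac{\psi}{f(k)}\right).\tag{6}$$
*Every feasible policy satisfies $\liminf_T\langle\Delta_n\rangle_T\ge\bar\Delta_n^*$ at each of these nodes.*

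*Proof.* We sum (4) over $k<K$ and observe that $\phi^*$ makes every term tight. See Appendix C. ∎

Since $1/f(k)=\bar p_0+kp_0/p_g$, the sum in (6) equals
$$u^*=(K-1)\left[1-\psi\left(\bar p_0+\frac{Kp_0}{2p_g}\right)\right].$$
Taking $\psi=f(k)$ gives $K=k$ and $\kappa=1$. The formula of [1, Lemma 3] for a pure threshold $k\ge1$ therefore follows as a special case:
$$\bar\Delta_1=\frac{p_0\,k(k-1)}{2\,[\,p_g+p_0(k-p_g)\,]}+\frac{p_g}{p_0}.\tag{7}$$

The threshold structure is also necessary, apart from a vanishing fraction of slots.

**Corollary 1.** *If a feasible policy has $\bar\Delta_{N+1}=\bar\Delta^*_{N+1}$, then*
$$\langle a=0,\ \Delta_1\ge K\rangle_T\to0\qquad\text{and}\qquad\langle a=1,\ \Delta_1<K-1\rangle_T\to0.$$

*Proof.* See Appendix D. ∎

## IV. Distribution of VAoI

Lemma 2 controls the whole distribution of $U_0$, and this control passes along the line. Let $U^*,\xi_0,\dots,\xi_N$ be independent nonnegative integer random variables. The law of $U^*$ is given by
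$$\mathbb P(U^*<k)=\min\{1,\psi/f(k)\},\qquad k\ge1.$$
The variable $\xi_i$ counts the versions generated during a geometric number of slots:
$$\mathbb P(\xi_i=r)=\sum_{\ell\ge\max(1,r)}q_i(\ell,r),\qquad q_i(\ell,r)=p_i\bar p_i^{\,\ell-1}\binom{\ell}{r}p_g^r\,\bar p_g^{\,\ell-r}.$$

**Theorem 2.** *For every feasible policy, every node $n=1,\dots,N+1$, and every integer $d$,*
$$\limsup_T\,\langle\Delta_n\le d\rangle_T\le\mathbb P(U^*+\xi_0+\dots+\xi_{n-1}\le d).$$
*Under $\phi^*$, the limit exists and equals the right side.*

*Proof.* See Appendix E. ∎

Thus $\phi^*$ minimizes the expected long-run fraction of slots with $\Delta_n>d$ for all $n$ and $d$ simultaneously.

## V. Numerical Example

Take $\psi=0.1$ and the default parameters of [1]: $p_g=0.3$, $N=4$, and $(p_0,\dots,p_4)=(0.7,0.8,0.55,0.95,0.8)$. Then $K=5$ and $\kappa\approx0.188$. The variable $U^*$ takes the values $0,\dots,4$ with probabilities $(79,70,70,70,11)/300$, and its mean is $u^*=464/300$.

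Equation (6) gives $\bar\Delta_1^*\approx1.975$ and $\bar\Delta_5^*\approx3.586$. For comparison, (7) gives approximately $2.378$ for threshold $5$ and $1.882$ for threshold $4$. Weighting these by $\kappa$ and $1-\kappa$, as in [1], again gives $1.975$.

## VI. Conclusion

We proved the optimal threshold theorem of Delfani and Pappas from two facts about the offered lag. Each link adds a fixed amount to its average, and the source rate limits how often it can lie below any level. The threshold mixture attains these limits at all levels at once. This explains why, with Bernoulli versions and independent erasures, one policy is optimal both for the mean VAoI and for all of its tail probabilities.

## Appendix A: Proof of Lemma 1

Put $x_T=\langle\Delta_{i+1}\rangle_T$ and $u_T=\langle U_i\rangle_T$, and let $x$ and $u$ be their limits inferior. The variable $h_i(t)$ is independent of $(U_i(t),\Delta_{i+1}(t))$. Taking expectations in (1) and averaging over $t<T$ therefore gives
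$$\frac{T+1}{T}\,x_{T+1}-\frac{\Delta_{i+1}(0)}{T}=p_iu_T+\bar p_ix_T+p_g.\tag{8}$$

If $x<\infty$, taking limits inferior gives $x\ge p_iu+\bar p_ix+p_g$, that is, $x\ge u+p_g/p_i$. The last inequality is trivial if $x=\infty$.

In the other direction, $(T+1)x_{T+1}\ge Tx_T$, so (8) gives
$$x_T\le u_T+p_g/p_i+O(1/T).$$
The two bounds prove the identity and show that $x_T$ converges whenever $u_T$ does. The converse is immediate from (8). ∎

## Appendix B: Proof of Lemma 2

Let $R(t)=\max\{k-\Delta_1(t),0\}$, so that $0\le R(t)\le k$. In slot $t$ there are three cases:

- *The source is idle.* Then $R$ decreases by $w(t)\mathbf 1\{\Delta_1(t)<k\}$.
- *The source transmits and succeeds.* Then $R(t+1)=k-w(t)$, so $R$ increases by at most $k-w(t)$.
- *The source transmits and fails.* Then $R$ increases by at most $0$.

The last two bounds are exact when $\Delta_1(t)\ge k$, because then $R(t)=0$. Hence
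$$\begin{aligned}\mathbb E[R(t+1)-R(t)\mid\mathcal F_t]&\le p_0(k-p_g)\,a(t)-p_g(1-a(t))\mathbf 1\{\Delta_1(t)<k\}\\&=p_g\left(\frac{a(t)}{f(k)}-\mathbf 1\{U_0(t)<k\}\right),\end{aligned}\tag{9}$$
with equality unless the source transmits while $\Delta_1(t)<k$. The second line uses (3) and $\mathbf 1\{U_0<k\}=a+(1-a)\mathbf 1\{\Delta_1<k\}$.

Take expectations and average over $t<T$. The left side telescopes to a number of absolute value at most $k/T$, which proves both claims. ∎

## Appendix C: Proof of Theorem 1

*Feasibility.* Under threshold $k\ge1$, we always have $U_0<k$, and the source never transmits while $\Delta_1<k$. The equality case of Lemma 2 then reads $1=\langle a\rangle_T/f(k)+O(1/T)$, so the update rate is $f(k)$. Threshold $0$ has rate $1=f(0)$. The rate of $\phi^*$ is therefore $\kappa f(K)+(1-\kappa)f(K-1)=\psi$.

*Lower bound.* Since $U_0$ is a nonnegative integer, $U_0=\sum_{k\ge1}\mathbf 1\{U_0\ge k\}$. Keeping the first $K-1$ terms and applying Lemma 2, we obtain, for any policy,
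$$\langle U_0\rangle_T\ \ge\ \sum_{k=1}^{K-1}\bigl(1-\langle U_0<k\rangle_T\bigr)\ \ge\ \sum_{k=1}^{K-1}\left(1-\frac{\langle a\rangle_T}{f(k)}\right)+O(1/T).\tag{10}$$
Every feasible policy thus has $\liminf_T\langle U_0\rangle_T\ge u^*$. By (2), $\liminf_T\langle\Delta_n\rangle_T\ge\bar\Delta_n^*$.

*Equality.* Under $\phi^*$, the first inequality in (10) is an equality because $U_0\le K-1$ always. The second is an equality because $\phi^*$ never transmits while $\Delta_1<K-1$. As $\langle a\rangle_T\to\psi$, it follows that $\langle U_0\rangle_T\to u^*$. Lemma 1 then gives $\langle\Delta_n\rangle_T\to\bar\Delta_n^*$ for every $n$. ∎

## Appendix D: Proof of Corollary 1

By Lemma 1, the policy satisfies $\langle U_0\rangle_T\to u^*$. We now keep the terms discarded in (10).

The first inequality discards at least $\langle U_0\ge K\rangle_T=\langle a=0,\Delta_1\ge K\rangle_T$. In Appendix B, a success changes $R$ by exactly $k-w(t)-R(t)$, so the gap in (9) is at least $p_0\mathbf 1\{a(t)=1,\Delta_1(t)<k\}$. Using this with $k=K-1$ when $K\ge2$, and using feasibility, we obtain
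$$\langle U_0\rangle_T\ge u^*+\langle a=0,\Delta_1\ge K\rangle_T+\frac{p_0}{p_g}\langle a=1,\Delta_1<K-1\rangle_T-o(1).$$
This also holds for $K=1$, where the last event is empty. Both nonnegative averages on the right must therefore tend to zero. ∎

## Appendix E: Proof of Theorem 2

Write $U_{N+1}=\Delta_{N+1}$, and let $Z_i=U^*+\xi_0+\dots+\xi_{i-1}$, with $Z_0=U^*$. We show by induction on $i=0,\dots,N+1$ that, for all integers $d$,
$$\limsup_T\,\langle U_i\le d\rangle_T\le\mathbb P(Z_i\le d),\tag{11}$$
with convergence and equality under $\phi^*$. Both sides vanish for $d<0$.

For $i=0$ and $d\ge0$, the bound follows from Lemma 2 with $k=d+1$ and the trivial bound $1$. Under $\phi^*$, Lemma 2 is tight for $k<K$, and both sides of (11) equal $1$ for $k\ge K$.

Now assume (11) for some $i\le N$. Suppose that the last slot before $t$ with $h_i=1$ is $t-\ell$. By (1),
$$\Delta_{i+1}(t)=U_i(t-\ell)+w(t-\ell)+\dots+w(t-1).$$
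The event that this slot is $t-\ell$ and that the displayed $w$'s sum to $r$ has probability $q_i(\ell,r)$. It is independent of $\mathcal F_{t-\ell}$, and hence of $U_i(t-\ell)$. With probability $\bar p_i^{\,t}$ there is no such slot, and these probabilities are summable in $t$. Averaging over $t<T$ gives
$$\langle\Delta_{i+1}\le d\rangle_T=\sum_{\ell=1}^{T-1}\sum_{r=0}^{\ell}q_i(\ell,r)\,\frac{T-\ell}{T}\,\langle U_i\le d-r\rangle_{T-\ell}+O(1/T).$$

The weights $q_i(\ell,r)$ sum to one over all $(\ell,r)$, and the factors multiplying them lie in $[0,1]$. By the reverse Fatou lemma and (11), the limit superior is at most
$$\sum_{\ell\ge1}\sum_{r=0}^{\ell}q_i(\ell,r)\,\mathbb P(Z_i\le d-r)=\mathbb P(Z_{i+1}\le d).$$
Under $\phi^*$, dominated convergence shows that the limit exists and equals this value. Since $U_{i+1}=\Delta_{i+1}$, the induction is complete. ∎
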